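# A short proof of the sample complexity bound for R-MAX#

Claude

*Autonomous unpublished manuscript*

**Abstract** R-MAX# adapts to an opponent that switches strategies by repeatedly forgetting what it has learned. Hernandez-Leal, Zhan, Taylor, Sucar and Munoz de Cote bounded the time it needs after a switch to obtain a near-optimal expected return. Their proof divides the run into learning cycles and applies Kakade's analysis of R-MAX to them. We give a direct proof whose only outside ingredient is Hoeffding's inequality. Forgetting can only raise an optimistic value, so a single Bellman induction passes through all resets at no cost. No induced MDP, simulation lemma or cycle decomposition is needed. The proof keeps the original reset threshold, gives explicit constants, and does not assume the approximation condition.

**Keywords** Exploration · Sample complexity · Non-stationary opponents · R-MAX · Optimism

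## 1 Introduction

An agent that has learned to play well against one strategy may never notice that its opponent has adopted another, because the change may affect only situations that the agent now avoids. R-MAX# [5] addresses this by letting knowledge expire. A state-action pair becomes known after $m$ visits, and it becomes unknown, and hence attractive, once more than $\tau$ further rounds have passed.

The main theorem of [5] concerns the threshold $\tau=\frac{2m|S||A|T}{\epsilon}\log\frac{|S||A|}{\delta}$, where $T$ is the planning horizon. It states that, with probability greater than $1-\delta$, the agent's expected return comes within $2\epsilon$ of the new optimum in

$$O\!\left(\frac{m|S|^2|A|T^3}{\epsilon^3}\log^2\frac{|S||A|}{\delta}\right)\tag{1}$$

timesteps. The original proof has two layers. The first is the analysis of stationary R-MAX, imported from Lemmas 8.5.2 and 8.5.6 of [8]. The second reduces R-MAX# to R-MAX through a coverage lemma, a division of time into cycles, and three cases for the position of the switch.

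We replace both layers by one argument, based on two facts. First, a reset can only raise the values that the agent computes, so resets need not be counted or synchronized. Second, in any $\tau$ consecutive rounds each pair is played at most $m$ times while unknown.

Section 2 reviews earlier work, Sect. 3 fixes the setting, and Sect. 4 describes the algorithm. Section 5 contains the theorem and its proof, and Sect. 6 concludes.

## 2 Related work

### 2.1 Stationary environments

Kearns and Singh [9] introduced the principle that a learner either performs well or is likely to meet something unknown. Brafman and Tennenholtz [2] implemented it through optimism in R-MAX, and Kakade [8] gave the analysis on which [5] relies. These proofs compare the true and learned models through an auxiliary MDP induced by the known states. Strehl, Li and Littman [10] give a general version that counts both visits to unknown pairs and updates of the value estimates.

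Our Lemmas 1 and 2 are versions of this principle and of its usual counting step. We prove the first by unrolling the Bellman equation along the actual trajectory, a technique familiar from regret analysis [1, 7]. The union bound over $2^{|S|}$ functions in Lemma 3 is the device of Weissman et al. [11].

### 2.2 Non-stationary environments

Discarding old data has been analyzed for switching bandits [4], and for switching MDPs through restarts [7] and sliding windows [3]. Those results concern the regret of confidence-bound algorithms and, for MDPs, depend on a finite diameter. The closest work to ours is [5], to which the algorithm and the theorem are due. Our contribution is the direct proof, and in particular the use of monotonicity to dispose of the resets.

## 3 Background

The state set $S$ and action set $A$ are finite, and rewards are scaled to $[0,1]$. In round $t=0,1,\dots$ the agent plays $a_t$ in state $s_t$ and observes the *outcome* $(r_t,s_{t+1})$. The history up to and including $s_t$ is $c_t$. A stationary opponent induces an MDP, which assigns a law of outcomes to each pair $(s,a)$.

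The opponent switches in round $\sigma$ to a strategy that induces the MDP $M'$. We write $\mathbb E_{s,a}$ for expectation over an outcome $(r,s')$ of $(s,a)$ in $M'$. The earlier history $c_\sigma$ is arbitrary, and all probabilities are conditional on it. The optimal $h$-step values of $M'$ are

$$V^*_0=0,\qquad V^*_h(s)=\max_a\,\mathbb E_{s,a}\big[r+V^*_{h-1}(s')\big].$$

Returns are measured as in [5, 8]. Time is divided into *blocks* of $T$ rounds. At round $t\ge\sigma$ there are $h=T-(t\bmod T)$ rounds left in the block, and the agent's return and the optimal return are

$$U(c_t)=\frac1T\,\mathbb E\big[r_t+\dots+r_{t+h-1}\mid c_t\big],\qquad U^*_{M'}(c_t)=\frac1T\,V^*_h(s_t).$$

The expectation defining $U$ refers to the running algorithm, including any learning and forgetting during the block.

We use Hoeffding's inequality [6]: the average of $m$ independent, identically distributed variables in $[0,T]$ differs from its mean by more than $x$ with probability at most $2e^{-2mx^2/T^2}$. Logarithms are natural.

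## 4 The R-MAX# algorithm

Each pair has a *buffer*, initially empty, that holds up to $m$ outcomes. The outcomes collected during one filling form a *batch*. A pair is *known* in round $t$ if its buffer is full at the start of that round. A round is *exploratory* if the pair played is not known.

In the agent's model, a known pair follows the empirical law of its batch $(\rho_i,s'_i)_{i=1}^m$. An unknown pair pays 1 and leads to a fictitious state that pays 1 forever. The model's values in round $t$ are therefore $V^t_0=0$ and $V^t_h(s)=\max_aQ^t_h(s,a)$, where

$$Q^t_h(s,a)=\begin{cases}\dfrac1m\displaystyle\sum_{i=1}^m\big(\rho_i+V^t_{h-1}(s'_i)\big)&\text{if }(s,a)\text{ is known},\\[2mm] h&\text{otherwise.}\end{cases}\tag{2}$$

**Algorithm 1: round $t$ of R-MAX#**

1. Play an action maximizing $Q^t_h(s_t,\cdot)$, where $h=T-(t\bmod T)$. Ties are broken by any rule depending on $c_t$.
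2. Empty every full buffer that became full in a round $u$ with $t-u>\tau$.
3. If the buffer of $(s_t,a_t)$ is not full, add $(r_t,s_{t+1})$ to it.

This is Algorithm 2 of [5], with the $T$-step planner used in its analysis and with a reset returning the pair to its initial unknown status. A completed batch remains in the model for exactly $\theta=\lfloor\tau\rfloor+1$ rounds.

By (2), $0\le Q^t_h\le h$, so an unknown pair has the largest possible value. Induction on $h$ gives the following property.

**Monotonicity.** Making some known pairs unknown does not decrease any value $V^t_h(s)$.

## 5 Sample complexity of exploration for R-MAX#

We make three assumptions.

- **(A1)** The agent observes its states, actions and rewards.
- **(A2)** The MDP $M'$ governs the $L\le\infty$ rounds starting at $\sigma$.
- **(A3)** Every pair whose buffer is nonempty at the switch is known in at least one of the rounds $\sigma,\dots,\sigma+D$. Here $D\le b\tau$ for a fixed integer $b\ge0$.

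The first two are Assumptions 1 and 3 of [5]. The third is a weak form of Assumption 4 there, under which all pairs become known in each cycle of $O(\tau)$ rounds. We do not need Assumption 2, the approximation condition.

As in [5], the guarantee concerns only the $L$ rounds in (A2). Continuing $M'$ forever changes nothing in the blocks completed during those rounds, so we take $L=\infty$ in the proofs.

**Definition 1** A block is *good* if $U(c_t)\ge U^*_{M'}(c_t)-2\epsilon$ in every one of its rounds, and *bad* otherwise. A *window* consists of $n=\lfloor\tau/T\rfloor$ consecutive blocks.

If $\epsilon\ge1/2$ or $|A|=1$, every block after the switch is good. We therefore let $0<\epsilon<1/2$, $|A|\ge2$ and $0<\delta<1$. Put $K=|S||A|$ and $N=mK$.

The proof in [5] chooses $m$ of order $|S|T^2\epsilon^{-2}\log(K/\delta)$. We allow any integer

$$m\ \ge\ \frac{3T^2}{\epsilon^2}\log\frac{2^{|S|+2}(b+3)K}{\delta},\tag{3}$$

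a threshold of at most that order.

**Theorem 1** *Let $\tau=\frac{2m|S||A|T}{\epsilon}\log\frac{|S||A|}{\delta}$ and $k=\lceil 4N/(3\epsilon)\rceil$. Under (A1)–(A3) and (3), the following hold with probability greater than $1-\delta$.*

1. *The earliest window starting at or after round $\sigma+D+\theta$ has fewer than $k$ bad blocks.*
2. *Within $D+\theta+(k+1)T=O(\tau)$ rounds of the switch, R-MAX# completes a block throughout which its expected return is at least $U^*_{M'}(c_t)-2\epsilon$.*

Since $\tau$ is at most of order (1), part 2 gives Theorem 1 of [5]. For the smallest $m$ allowed by (3), it gives (1) without the factor $m$. Part 1 adds that bad blocks occupy fewer than $2\tau/(3\log(K/\delta))$ rounds of the window.

The proof uses three lemmas. Lemma 1 shows that with an accurate model, the return can be poor only when exploration is likely. Lemma 2 shows that exploration is seldom likely, and Lemma 3 supplies accuracy.

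**Definition 2** A completed batch $(\rho_i,s'_i)_{i=1}^m$ of the pair $(s,a)$ is *accurate* if

$$\left|\frac1m\sum_{i=1}^m\big(\rho_i+v(s'_i)\big)-\mathbb E_{s,a}\big[r+v(s')\big]\right|\le\frac\epsilon2\qquad\text{for all }v:S\to[0,T-1].\tag{4}$$

The model is *accurate* if the batches of all its known pairs are.

Let $q_t$ be the probability, given $c_t$, that some round from $t$ to the end of its block is exploratory.

**Lemma 1** *If the model is accurate in a round $t\ge\sigma$, then $U(c_t)\ge U^*_{M'}(c_t)-\epsilon-q_t$.*

*Proof* Let $h\le T$ rounds remain in the block. It suffices to prove

$$V^*_h(s_t)-\frac{h\epsilon}2\ \le\ V^t_h(s_t)\ \le\ T\,U(c_t)+\frac{h\epsilon}2+Tq_t.\tag{5}$$

The left inequality holds at every state, by induction on $h$ with the model fixed. Indeed, an unknown pair has the maximal value $h$, and (4) gives $Q^t_h(s,a)\ge\mathbb E_{s,a}[r+V^t_{h-1}(s')]-\epsilon/2$ for a known pair.

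We prove the right inequality by induction on $h$, for all histories with an accurate model. If round $t$ is exploratory, then $q_t=1$ and the inequality follows from $V^t_h\le T$.

Otherwise no buffer becomes full in round $t$, because $m\ge2$. The next model then differs from the current one only by forgetting. It is still accurate, and $V^{t+1}_{h-1}\ge V^t_{h-1}$ by monotonicity. Applying (4) to the pair played gives

$$V^t_h(s_t)\le\frac\epsilon2+\mathbb E\big[r_t+V^t_{h-1}(s_{t+1})\mid c_t\big]\le\frac\epsilon2+\mathbb E\big[r_t+V^{t+1}_{h-1}(s_{t+1})\mid c_t\big].$$

For $h=1$ this is the claim. For $h>1$, apply the induction hypothesis to $c_{t+1}$ and use

$$T\,U(c_t)=\mathbb E\big[r_t+T\,U(c_{t+1})\mid c_t\big],\qquad q_t=\mathbb E[q_{t+1}\mid c_t].\qquad\square$$

Call a block *active* if $q_t>\epsilon$ in at least one of its rounds.

**Lemma 2** *For every integer $j\ge1$, a fixed window after the switch has at least $j$ active blocks with probability less than $(4/3)^Ne^{-\epsilon j/4}$.*

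*Proof* Each exploratory round adds an outcome to the buffer of the pair played. That buffer cannot be emptied later in the same window, since it would first have to stay full for $\theta>\tau$ rounds. Hence the window has at most $m$ exploratory rounds per pair, and at most $N$ in total.

Let $t_i$ be the first round with $q_t>\epsilon$ in the $i$th active block of the window, or $\infty$ if there is no such block. Let $Y_i$ indicate that $t_i<\infty$ and some round from $t_i$ to the end of its block is exploratory. Set $Z_0=1$ and

$$Z_i=\mathbf 1\{t_i<\infty\}\,(3/4)^{Y_1+\dots+Y_i}.$$

The history $c_t$ determines whether $t_i=t$. When $t_i=t$, it also determines $Z_{i-1}$, and $Y_i=1$ has conditional probability $q_t>\epsilon$. Therefore $\mathbb E Z_i\le(1-\epsilon/4)\,\mathbb E Z_{i-1}$. Since $\sum_iY_i\le N$,

$$(3/4)^N\Pr(t_j<\infty)\le\mathbb E Z_j\le(1-\epsilon/4)^j<e^{-\epsilon j/4}.\qquad\square$$

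Call a batch *new* if its first outcome is collected in a round $t\ge\sigma$.

**Lemma 3** *With probability greater than $1-\delta/2$, every completed batch among the first $b+3$ new batches of each pair is accurate.*

*Proof* Fix a pair and an index $j\le b+3$. Whether the outcome of round $t$ enters the pair's $j$th new batch is determined by $c_t$, before that outcome is drawn. So each entry, given the earlier entries, has the law that $M'$ assigns to the pair. If the batch is never completed, pad it with independent draws from that law. This gives $m$ independent, identically distributed outcomes.

The left side of (4) is convex in $v$, so it suffices to check the at most $2^{|S|}$ functions with values in $\{0,T-1\}$. For each of them the summands lie in $[0,T]$. By Hoeffding's inequality, a union bound and (3), the total failure probability is at most

$$(b+3)K\cdot2^{|S|}\cdot2e^{-m\epsilon^2/(2T^2)}<\delta/2.\qquad\square$$

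*Proof of Theorem 1* By (A3), every buffer that is nonempty at the switch is emptied before round $\sigma+D+\theta$. Thus the model uses only new batches during the window. The window ends before round $\sigma+D+\theta+T+\tau\le\sigma+(b+3)\theta$, and successive batches of a pair are completed at least $\theta$ rounds apart. So each batch in use is among the first $b+3$ new batches of its pair.

By Lemma 3, with probability greater than $1-\delta/2$ the model is accurate throughout the window. On this event every bad block of the window is active, by Lemma 1.

Since $K\ge2$ and $\epsilon<1/2$, (3) gives $N\ge24\log(16(b+3)/\delta)>90$. Also $\frac13-\log\frac43>\frac1{24}$. By Lemma 2, the probability of $k$ or more active blocks is less than

$$(4/3)^Ne^{-N/3}\le e^{-N/24}\le\frac{\delta}{16(b+3)}<\frac\delta2.\tag{6}$$

A union bound proves part 1.

Finally, $\tau/T\ge(2\log2)N/\epsilon>4N/(3\epsilon)+1$, so $k\le n$. By part 1, one of the first $k$ blocks of the window is good. It ends within $D+\theta+(k+1)T\le(b+3)\theta$ rounds of the switch, which proves part 2. $\square$

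### 5.1 Remarks on the statement and the assumptions

These remarks are not needed for the proof.

*The guarantee recurs but is not permanent.* Since $c_\sigma$ is arbitrary, any later round at which (A3) holds can serve as $\sigma$. However, the total number of bad rounds cannot be bounded independently of $L$, as it can for stationary R-MAX. Take one state, two actions paying $0$ and $3/4$, $T=1$, $\epsilon=1/4$ and $\sigma=0$, with ties broken toward the first action. The agent alternates forever between $m$ plays of the first action and $\theta$ plays of the second. Its estimates are exact and both pairs are relearned in every period, yet each play of the first action loses more than $2\epsilon$.

*Time between switches.* The proof in [5] allows $\tau/2$ rounds for relearning and $2\tau$ rounds between switches, and it takes $\delta$ small. These values suffice here too. If $D\le\tau/2$ and $\delta\le1/2$, then $\tau/2\ge(\log4)NT/\epsilon>(k+2)T$. Hence the delay in part 2 is at most $2\tau$.

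*Dropping (A3).* This assumption serves only to remove old outcomes from partly filled buffers, which do not expire. Without it, take $b=3K$ in (3), which leaves the order of $m$ unchanged, and consider the first $3K+1$ disjoint windows after the switch. Lemma 3 covers all new batches used in them. Each pair uses at most one other batch, for at most $\theta\le2nT$ consecutive rounds, and so in at most three windows. Some window therefore uses only new batches. Summing (6) over all the windows gives a good block within $O(K\tau)$ rounds, with probability greater than $1-\delta$.

*Leaving $m$ free.* One may instead omit (3) and assume the approximation condition of [5] during the window. It says that the agent's plan is $\epsilon$-optimal in the MDP that follows $M'$ on known pairs and the optimistic model elsewhere. That MDP has optimal values at least those of $M'$. In a block without a reset, the actual run agrees with the plan's run in that MDP until the first exploratory round, so the conclusion of Lemma 1 holds directly. A window has at most $K$ resets, and Lemma 2 holds for every $m$. With probability greater than $1-\delta$ there are thus fewer than $K+\lceil\frac4\epsilon(N\log\frac43+\log\frac1\delta)\rceil$ bad blocks. This number is at most $n$ whenever $K\ge3$ or $m\ge4$.

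## 6 Conclusions and future work

The guarantee for R-MAX# follows from a Bellman induction, a count of exploratory rounds and Hoeffding's inequality. Resets cost nothing in the induction because they raise the optimistic values, and the delay before a reset limits exploration in every window. We leave open whether, without any assumption such as (A3), the recovery time $O(|S||A|\tau)$ can be reduced to $O(\tau)$.
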